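# Two rounds of importance sampling are nearly optimal for unbiased multiplication of matrices with independent entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance sampling probabilities of Eriksson-Bique et al. minimize the expected variance of a Monte Carlo inner product among schemes that draw indices independently and with replacement. We minimize over all unbiased algorithms, including those that read single entries adaptively. The input distribution is known, and the budget bounds the expected total price of the entries read. For inner products with independent pairs of entries and square-integrable terms, the optimum is exactly the value of an explicit convex program. For matrix products with independent entries of finite variance, we give a two-round algorithm that, with budget $5c$, has at most four times the optimal expected variance for budget $c$, up to an arbitrarily small additive error. No such guarantee is possible in one round. For products of $d$ such matrices, $d$ rounds are optimal up to a factor that depends only on $d$.

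**Key words.** randomized algorithm, matrix multiplication, importance sampling, expected variance, adaptivity, lower bound

**AMS subject classifications.** 68W20, 65C05, 62D05, 68Q17

## 1. Introduction

Monte Carlo algorithms for matrix multiplication replace a long sum by a weighted sample of its terms [10]. Eriksson-Bique, Solbrig, Stefanelli, Warkentin, Abbey, and Ipsen [11] studied how to choose this sample when the distribution of the input is known but its values are not. Their main result [11, Theorem 2.1] concerns the estimator of $a^Tb$ that averages $s$ independent copies of $a_ib_i/q_i$, where index $i$ is drawn with probability $q_i$. Its expected variance is smallest for $q_i\propto\sqrt{\mathbf E[a_i^2b_i^2]}$, and then equals

$$
\frac1s\left(\Big(\sum_{i=1}^n\sqrt{\mathbf E[a_i^2b_i^2]}\Big)^2-\mathbf E[(a^Tb)^2]\right). \tag{1.1}
$$

They apply the same principle to matrix products.

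This is an optimum within one family of estimators. An algorithm could also read $a_i$ without $b_i$, read only part of a matrix column, or let the values it has seen decide what to read next. We determine how much such freedom is worth.

**The problem.** The input $x$ consists of finitely many real random *entries* $x_e$ with known distribution. The target $F(x)$ lies in a Euclidean space, and matrices carry the Frobenius norm. Reading entry $e$ has a price $\kappa_e>0$.

An *algorithm* draws a random seed independent of $x$, reads a set $T$ of entries one by one, and returns an estimate $X$. Each decision, and the estimate, may be any measurable function of the seed and the values read so far. The algorithm has $R$ *rounds* if it reads in at most $R$ batches, each chosen from the seed and the earlier batches. It is *unbiased* if $\mathbf E[X\mid x]=F(x)$ almost surely. Its expected variance and expected cost are

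$$
V=\mathbf E\|X-F(x)\|^2,\qquad C=\mathbf E\sum_{e\in T}\kappa_e .
$$

For $c>0$, let $V^*(c)$ be the infimum of $V$ over all unbiased algorithms with $C\le c$. At unit prices, (1.1) is an upper bound for $V^*(2s)$.

**Results.** We prove the following for arbitrary positive prices.

1. For $F=a^Tb$ with independent pairs $(a_i,b_i)$ and $\mathbf E[a_i^2b_i^2]<\infty$, we express $V^*(c)$ exactly as the value of a convex program over two-round algorithms (Theorem 2.2).
2. For $F=AB$, or any bilinear map, with independent entries of finite variance, we construct for every $\lambda>0$ a two-round algorithm with
$$V_\lambda+\lambda C_\lambda\le 4V+5\lambda C$$
for every unbiased competitor (Theorem 3.4). For given $\lambda$ it uses only the means and variances of the entries, while the competitor may use their full distributions. In contrast, every one-round algorithm can lose a factor proportional to the number of rows of $A$, even at unit prices (Example 3.6).
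3. For $d$-linear maps with such entries, $d$ rounds are optimal up to a factor depending only on $d$. With general prices, $d-1$ rounds are not (Theorem 4.2 and Proposition 4.3).

The cost counts entries read, not arithmetic operations, and it is an expectation. For inner products and matrix products, Proposition 3.7 enforces a fixed budget at the expense of a term that is exponentially small in the budget.

**Earlier work.** The closest result is that of Godambe and Joshi [12]. If the terms $a_ib_i$ are independent, and index $i$ is sampled with probability $\pi_i$ without regard to the data, then every unbiased estimator has

$$
V\ge\sum_i\mathbf{Var}[a_ib_i]\,(1/\pi_i-1). \tag{1.2}
$$

The difference estimator [6] attains this bound. Barnes et al. [3] and Aronow and Lopatto [1] prove related optimality theorems for sparsification and for bounded populations. All of these treat a term as indivisible and sample in one round.

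Two-phase sampling, which goes back to Neyman [15], measures a cheap variable first and uses it to subsample an expensive one. The order of the variables is fixed in advance. Coordinated sampling for inner products and matrix products [8, 9] uses value-dependent probabilities, but scans the input to obtain them. Adaptivity has also been studied for quantized inner products [2] and for Boolean functions with priced inputs [4, 13]. We know of no earlier result that compares a sampling algorithm for matrix multiplication with all adaptive unbiased algorithms.

Our proofs use three known ideas. The lower bound adapts an argument of Schramm and Steif [17, Theorem 1.8]. Bias is removed by randomized truncation [14, 16], in the integral form used by Cohen [7]. The recursion in section 4 resembles the degree reduction of Nisan and Smolensky; see [5].

**Overview.** Section 2 treats inner products, section 3 matrix products, and section 4 products of more factors. Section 5 lists what remains open.

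## 2. Inner products

We describe a family of algorithms in section 2.1, prove in section 2.2 that nothing outside it does better, and compare it with (1.2) in section 2.3. In this section the pairs $(a_i,b_i)$ are independent and $\mathbf E[a_i^2b_i^2]<\infty$. The two entries of a pair may be dependent.

### 2.1. The algorithm

A *rule* for a pair $(a,b)$ consists of

- numbers $\alpha,\beta\ge0$ with $\alpha+\beta\le1$;
- measurable functions $0\le u(a)\le\alpha$ and $0\le v(b)\le\beta$;
- a number $g_0$ and measurable functions $g_1(a)$ and $g_2(b)$.

**Algorithm 1. Inner product.**

*Input:* a rule for each pair. *Output:* $X=\sum_iX_i$.

Independently for each pair $(a,b)=(a_i,b_i)$:

1. With probability $\alpha$ read $a$, with probability $\beta$ read $b$, and otherwise read nothing.
2. If $a$ was read first, read $b$ with probability $u(a)/\alpha$. If $b$ was read first, read $a$ with probability $v(b)/\beta$.
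3. According to whether nothing, only $a$, only $b$, or both were read, let $X_i$ be
$$
\frac{g_0}{1-\alpha-\beta},\qquad \frac{g_1(a)}{\alpha-u(a)},\qquad \frac{g_2(b)}{\beta-v(b)},\qquad \frac{ab-g_0-g_1(a)-g_2(b)}{u(a)+v(b)} .
$$

With the conventions $0/0=0$ and $y^2/0=\infty$ for $y\ne0$, associate with the rule for pair $i$ the quantities

$$
Q_i=\mathbf E\left[\frac{g_0^2}{1-\alpha-\beta}+\frac{g_1(a)^2}{\alpha-u(a)}+\frac{g_2(b)^2}{\beta-v(b)}+\frac{(ab-g_0-g_1(a)-g_2(b))^2}{u(a)+v(b)}\right],
$$

$$
C_i=\kappa_a\big(\alpha+\mathbf E\,v(b)\big)+\kappa_b\big(\beta+\mathbf E\,u(a)\big).
$$

Since $y^2/t$ is convex in $(y,t)$, $Q_i$ is convex in the rule. The cost $C_i$ is linear.

### 2.2. Minimizing the expected variance over all algorithms

We use one standard fact throughout the paper. For a fixed seed, the event that a given sequence of entries is read depends only on the values of those entries. Hence conditioning on the seed and on what has been read affects the input in the same way as conditioning on a fixed set of entries. In particular, independent pairs remain independent, and independent unread entries keep their distributions.

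We first show that coordination between different indices is of no use.

**Lemma 2.1.** *Suppose an unbiased algorithm for $a^Tb$ has expected variance $V<\infty$ and expected cost $C$. Then there are unbiased algorithms for the terms $a_ib_i$, each reading only its own pair, whose expected variances sum to at most $V$ and whose expected costs sum to $C$.*

*Proof.* Let $\mathcal T_s$ be generated by the seed and the first $s$ reads, and put $M_s=\mathbf E[X\mid\mathcal T_s]$. Define

$$
\Delta_i=\sum_{s\ge1}(M_s-M_{s-1})\,\mathbf 1\{\text{read } s \text{ belongs to pair } i\}.
$$

Each indicator is $\mathcal T_{s-1}$-measurable. So $X=M_0+\sum_i\Delta_i$ is an orthogonal decomposition, and

$$
\mathbf E X^2\ge(\mathbf E[a^Tb])^2+\sum_i\mathbf E\Delta_i^2. \tag{2.1}
$$

Given $\mathcal T_{s-1}$, a value read from pair $j\ne i$ is independent of $(a_i,b_i)$. Hence $\mathbf E[\Delta_j\mid a_i,b_i]=0$. Also, $M_0$ depends only on the seed. Conditioning the decomposition on $(a_i,b_i)$ and using unbiasedness gives

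$$
\mathbf E[\Delta_i\mid a_i,b_i]=a_ib_i-\mathbf E[a_ib_i].
$$

The algorithm for term $i$ draws all other pairs from its own seed, runs the given algorithm, and returns $\mathbf E[a_ib_i]+\Delta_i$. It is unbiased, with expected variance $\mathbf E\Delta_i^2-\mathbf{Var}[a_ib_i]$. By (2.1) these variances sum to at most $\mathbf EX^2-\mathbf E[(a^Tb)^2]=V$. The expected costs sum to $C$ by construction. ∎

**Theorem 2.2.** *Let the pairs $(a_i,b_i)$ be independent, with $\mathbf E[a_i^2b_i^2]<\infty$. For every $c>0$,*

$$
V^*(c)=\inf\Big\{\sum_{i=1}^n\big(Q_i-\mathbf E[a_i^2b_i^2]\big)\;:\;\sum_{i=1}^nC_i\le c\Big\}, \tag{2.2}
$$

*where the infimum is over one rule for each pair. For any rules with finite $Q_i$, Algorithm 1 is unbiased, and its expected variance and expected cost are the two sums in (2.2).*

*Proof.* Given the input, the four cases in step 3 have probabilities equal to their denominators. If $Q_i<\infty$, then almost surely a numerator vanishes whenever its denominator does. So the conditional mean of $X_i$ is the sum of the numerators, which is $a_ib_i$, and $\mathbf EX_i^2=Q_i$. The $X_i$ are independent given the input. This proves the second statement, and the inequality $\le$ in (2.2).

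For the converse, Lemma 2.1 lets us consider an unbiased algorithm for a single pair, with square-integrable output $Z$. Its first action depends only on the seed. Let $\alpha$ and $\beta$ be the probabilities that it starts with $a$ and with $b$. Let $u(a)$ be the probability over the seed that it starts with $a$ and continues on seeing the value $a$. Define $v(b)$ in the same way. The expected cost is then $C_i$.

Let $\Omega_0,\Omega_1,\Omega_2,\Omega_3$ be the events that it reads nothing, only $a$, only $b$, and both. Their conditional probabilities given $(a,b)$ are the four denominators. The conditional means of $Z\mathbf 1_{\Omega_0}$, $Z\mathbf 1_{\Omega_1}$, and $Z\mathbf 1_{\Omega_2}$ have the forms $g_0$, $g_1(a)$, and $g_2(b)$. By unbiasedness, the conditional mean of $Z\mathbf 1_{\Omega_3}$ is $ab-g_0-g_1(a)-g_2(b)$. The conditional Cauchy–Schwarz inequality on each of the four events gives $\mathbf EZ^2\ge Q_i$. ∎

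For finitely supported entries, (2.2) is a finite-dimensional convex program. Algorithm 1 is unbiased for *every* input if all denominators are positive. By convexity, this can be arranged with an arbitrarily small loss.

### 2.3. Comparison with sampling whole terms

The rule $\alpha=u\equiv\pi_i$, $\beta=0$, $g_0=(1-\pi_i)\mathbf E[a_ib_i]$, $g_1=g_2=0$ gives equality in (1.2). Let $V_{GJ}(c)$ be the smallest value of (1.2) within budget $c$. Then $V^*(c)\le V_{GJ}(c)$, and sparse vectors show that the gap can be large.

**Corollary 2.3.** *Let all $a_i$ and $b_i$ be independent, equal to $\pm1$ with probability $\epsilon/2$ each, and zero otherwise. Let $a_i$ cost $1$ and $b_i$ cost $\kappa\ge1$. For $0<c\le n(1+\epsilon\kappa)$,*

$$
V^*(c)=n\epsilon^2\Big(\frac{n(1+\epsilon\kappa)}c-1\Big),\qquad V_{GJ}(c)=n\epsilon^2\Big(\frac{n(1+\kappa)}c-1\Big).
$$

*Proof.* Average a rule over the sign changes of $a$ and $b$. By convexity we may then assume that $g_0=g_1=g_2=0$ and that $u,v$ are even. Put $q=u(1)+v(1)$. Then $Q_i=\epsilon^2/q$ and

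$$
C_i\ge(1+\epsilon\kappa)u(1)+(\kappa+\epsilon)v(1)\ge(1+\epsilon\kappa)q,
$$

with equality for $\beta=0$ and $u(a)=\alpha|a|$. For both formulas it is best, by convexity, to split the budget equally among the pairs. ∎

If $a_i$ and $b_i$ have the same price, the saving over (1.2) is at most a factor of two in cost. Indeed, the Cauchy–Schwarz inequality bounds $Q_i-\mathbf E[a_i^2b_i^2]$ below by the $i$th term of (1.2) with $\pi_i=\alpha+\beta$. For matrix products the saving is unbounded even at unit prices.

## 3. Matrix multiplication

Section 3.1 gives the algorithm, section 3.2 the lower bounds, and section 3.3 the main theorem. Section 3.4 compares with one-round sampling, and section 3.5 treats fixed budgets.

From now on all entries are independent, with means $\mu_e$ and finite variances $\sigma_e^2$. We write $\tilde x=x-\mu$. The entries are divided into $d$ *factors*, and $F$ is $d$-linear:

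$$
F(x)=\sum_SF_S\prod_{e\in S}x_e,\qquad w_S\equiv\|F_S\|^2\prod_{e\in S}\sigma_e^2 .
$$

Here $S$ runs over the sets with one entry from each factor. Put $\phi(t)=\max\{1/t-1,0\}$, with $\phi(0)=\infty$ and $0\cdot\infty=0$. For $r(S)=\sum_{e\in S}r_e$ and $\lambda>0$, define

$$
\Gamma_\lambda(F)=\min_{r\ge0}\Big\{\sum_Sw_S\,\phi(r(S))+\lambda\sum_e\kappa_er_e\Big\}. \tag{3.1}
$$

This is a convex program. It has a minimizer with all $r_e\le1$.

For $d=2$ we write $F_{ef}$ and $w_{ef}$, and sums over $ef$ run over pairs with one entry from each factor. The partial derivative of $F$ with respect to $x_e$ is $\partial_eF$.

The main case is $F=AB$, where $A$ is $m\times n$ with columns $A^{(j)}$ and $B$ is $n\times k$ with rows $B_{(j)}$. Then $\|F_{ef}\|=1$ for the pairs $A_{ij},B_{jl}$, and $F_{ef}=0$ for all other pairs. The norm of $\partial_eF$ is $\|B_{(j)}\|_2$ for the entry $A_{ij}$, and $\|A^{(j)}\|_2$ for the entry $B_{jl}$. The program (3.1) splits into $n$ programs with $m+k$ variables each.

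### 3.1. The algorithm

Let $d=2$ and fix $\lambda>0$. The first round makes sure that at least one entry of each pair is read often enough. The second round uses the values found to decide about the other entry.

Let $r$ be a minimizer in the definition of $\Gamma_{2\lambda}(F)$, and put

$$
p_e=\min\{1,4r_e\},\qquad P_u=\{e:p_e\ge u\},\qquad 0<u\le1 .
$$

Let $x^u$ agree with $x$ on $P_u$ and with $\mu$ elsewhere. Define

$$
Y_e(u)=\frac{\sigma_e\,\partial_eF(x^u)}{\sqrt{\lambda\kappa_e}},\qquad \tau_e=\max\{u\in(0,1]:\|Y_e(u)\|\ge u\},
$$

with $\tau_e=0$ if the set is empty. The maximum exists otherwise, because $Y_e$ is a left-continuous step function. Finally, put

$$
t_e=\max\{p_e,\tau_e\},\qquad t_{ef}=\min\big\{t_e,\;t_f,\;\max\{p_e,p_f\}\big\}.
$$

For $v\ge u$ we have $P_v\subseteq P_u$. So the entries in $P_u$ determine whether $t_e\ge u$ and, if so, the value of $t_e$. The following algorithm is therefore well defined.

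**Algorithm 2. Matrix multiplication.**

*Input:* means, variances, and prices of the entries, and $\lambda>0$. *Output:* an estimate $X$ of $F(x)$.

1. Draw $U$ uniformly from $(0,1]$ and read all entries with $p_e\ge U$.
2. Read all remaining entries with $t_e\ge U$.
3. Return
$$
X=F(\mu)+\sum_{e:\,t_e\ge U}\frac{\tilde x_e\,\partial_eF(\mu)}{t_e}+\sum_{ef:\,t_{ef}\ge U}\frac{\tilde x_e\tilde x_fF_{ef}}{t_{ef}} .
$$

For a matrix product, the decision about $A_{ij}$ in step 2 needs only running norms of row $j$ of $B$, with unread entries replaced by their means.

### 3.2. Lower bounds

The next lemma extends (1.2) to adaptive algorithms and to multilinear maps. As in [17], the point is that a coefficient of top degree is unchanged until one of its variables is read.

**Lemma 3.1.** *Let $F$ be $d$-linear. If an unbiased algorithm reads entry $e$ with probability $r_e$, then*

$$
V\ge\sum_Sw_S\,\phi(r(S)).
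$$

*Proof.* Assume $V<\infty$. For real numbers $\theta_S$ put

$$
g(x)=F(x)+\sum_S\theta_SF_S\prod_{e\in S}\tilde x_e .
$$

By unbiasedness, $X-F$ is orthogonal to every square-integrable function of $x$. Therefore

$$
\mathbf E\|X-g\|^2=V+\sum_S\theta_S^2w_S .
$$

Now condition on the seed and all reads. Then $X$ is constant, and $g$ is a polynomial in the unread variables $\tilde x_e$ whose monomials are orthogonal. If $S\cap T=\emptyset$, the coefficient of $\prod_{e\in S}\tilde x_e$ is $(1+\theta_S)F_S$. With $q_S=\mathbf P[S\cap T\ne\emptyset]$ we obtain

$$
V\ge\sum_Sw_S\big[(1+\theta_S)^2(1-q_S)-\theta_S^2\big].
$$

If $q_S=0$, letting $\theta_S\to\infty$ shows that $w_S=0$. If $q_S>0$, the choice $\theta_S=1/q_S-1$ makes the bracket equal to $\phi(q_S)$. Finally, $q_S\le r(S)$ and $\phi$ is nonincreasing. ∎

We obtain further bounds by revealing whole factors for free. For $I\subsetneq\{1,\dots,d\}$, let $F_I$ be the random $(d-|I|)$-linear map obtained by fixing the factors in $I$ at their values. For almost all such values, an unbiased algorithm for $F$ is an unbiased algorithm for $F_I$. Applying Lemma 3.1 conditionally gives

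$$
\mathbf E\,\Gamma_\lambda(F_I)\le V+\lambda\,\mathbf E\!\!\sum_{e\in T,\ e\text{ outside the factors in }I}\!\!\kappa_e . \tag{3.2}
$$

When one factor remains, (3.1) separates into the scalar problems

$$
\psi(y)\equiv\min_{t\ge0}\{y^2\phi(t)+t\}=\begin{cases}2y-y^2,&0\le y\le1,\\ 1,&y\ge1.\end{cases}
$$

For $d=2$ define

$$
Y_e^*=\frac{\sigma_e\,\partial_eF(x)}{\sqrt{\lambda\kappa_e}},\qquad \Psi_\lambda(F)=\lambda\sum_e\kappa_e\,\mathbf E\,\psi(\|Y_e^*\|).
$$

Then $\Psi_\lambda(F)=\mathbf E\Gamma_\lambda(F_{\{1\}})+\mathbf E\Gamma_\lambda(F_{\{2\}})$. So (3.2) shows that every unbiased algorithm satisfies

$$
\Gamma_{2\lambda}(F)\le V+2\lambda C,\qquad \Psi_\lambda(F)\le2V+\lambda C. \tag{3.3}
$$

### 3.3. The expected variance of the algorithm

We need two lemmas. The first is a continuous form of the variance identity for randomized truncation [16]. The estimator in it has the form of the L\* estimator in [7].

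**Lemma 3.2.** *Let $F$ and $Z_u$, $0<u\le1$, be nonrandom vectors with $\int_0^1\|Z_u-F\|^2u^{-2}du<\infty$. For $U$ uniform on $(0,1]$, put*

$$
X=\frac{Z_U}U-\int_U^1\frac{Z_v}{v^2}\,dv. \tag{3.4}
$$

*Then $\mathbf EX=F$ and $\mathbf E\|X-F\|^2=\int_0^1\|Z_u-F\|^2u^{-2}du$.*

*Proof.* Put $h_u=(Z_u-F)/u$ and $H_u=\int_u^1h_v\,dv/v$, so that $X-F=h_U-H_U$. By Fubini's theorem, $\int_0^1H=\int_0^1h$ and

$$
\int_0^1\|H_u\|^2du=2\iint_{v<v'}\frac{\langle h_v,h_{v'}\rangle}{v'}\,dv\,dv'=2\int_0^1\langle h_u,H_u\rangle\,du .
$$

These integrals converge absolutely by Hardy's inequality. Hence $h-H$ has mean zero and the same $L^2$ norm as $h$. ∎

The second lemma shows that the second round loses little by knowing only $Y_e(u)$ instead of $Y_e^*$.

**Lemma 3.3.** *Let $1=v_0>\dots>v_{N+1}=0$, and let $Y_0,\dots,Y_N,Y^*$ be a square-integrable martingale in a Euclidean space. Put $Y(u)=Y_s$ for $v_{s+1}<u\le v_s$. Let $\tau$ be the largest $u\in(0,1]$ with $\|Y(u)\|\ge u$, or zero if there is none. Then*

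$$
\mathbf E\Big[\tau+\int_\tau^1\frac{\|Y(u)\|^2}{u^2}\,du\Big]\le\mathbf E\,\psi(\|Y^*\|)+\mathbf E\|Y^*-Y_0\|^2 .
$$

*Proof.* For $u>0$ consider the Huber function

$$
G(u,y)=\begin{cases}\|y\|^2/u,&\|y\|\le u,\\ 2\|y\|-u,&\|y\|\ge u,\end{cases}
$$

which is convex in $y$. Let $\nu$ be the first $s$ with $\|Y_s\|>v_{s+1}$, or $N$ if there is none. This is a stopping time, and $\tau=\min\{v_\nu,\|Y_\nu\|\}$.

For $s<\nu$, the integral over $(v_{s+1},v_s]$ equals $G(v_{s+1},Y_s)-G(v_s,Y_s)$. For the last interval, whether $\|Y_\nu\|$ is below or above $v_\nu$,

$$
\tau+\int_\tau^{v_\nu}\frac{\|Y_\nu\|^2}{u^2}\,du=2\|Y_\nu\|-G(v_\nu,Y_\nu).
$$

Adding these contributions gives

$$
\tau+\int_\tau^1\frac{\|Y(u)\|^2}{u^2}\,du=2\|Y_\nu\|-G(1,Y_0)-\sum_{s<\nu}\big[G(v_{s+1},Y_{s+1})-G(v_{s+1},Y_s)\big].
$$

The sum has nonnegative expectation by Jensen's inequality, and $\mathbf E\|Y_\nu\|\le\mathbf E\|Y^*\|$. Since $\psi(\|y\|)=2\|y\|-G(1,y)$, the expectation of the left side is at most

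$$
\mathbf E\psi(\|Y^*\|)+\mathbf EG(1,Y^*)-\mathbf EG(1,Y_0).
$$

The function $\|y\|^2-G(1,y)=\max\{\|y\|-1,0\}^2$ is convex. Another application of Jensen's inequality gives

$$
\mathbf EG(1,Y^*)-\mathbf EG(1,Y_0)\le\mathbf E\|Y^*\|^2-\mathbf E\|Y_0\|^2=\mathbf E\|Y^*-Y_0\|^2. \qquad∎
$$

**Theorem 3.4.** *Let $F$ be a matrix product, or any bilinear map, whose entries are independent with finite variances. For every $\lambda>0$, Algorithm 2 is unbiased. Its expected variance $V_\lambda$ and expected cost $C_\lambda$ satisfy*

$$
V_\lambda+\lambda C_\lambda\;\le\;2\Gamma_{2\lambda}(F)+\Psi_\lambda(F)\;\le\;4V+5\lambda C \tag{3.5}
$$

*for every unbiased algorithm with expected variance $V$ and expected cost $C$.*

*Moreover, for all $c,\delta>0$, running Algorithm 2 with a random choice between two suitable values of $\lambda$ gives expected cost at most $5c$ and expected variance at most $4V^*(c)+\delta$.*

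*Proof.* The second inequality in (3.5) follows from (3.3). For the first, put $T_u=\{e:t_e\ge u\}$ and

$$
Z_u=F(x^u)+\sum_{e\in T_u\setminus P_u}\tilde x_e\,\partial_eF(x^u).
$$

Expanding about $\mu$ gives

$$
Z_u=F(\mu)+\sum_{e:\,t_e\ge u}\tilde x_e\,\partial_eF(\mu)+\sum_{ef:\,t_{ef}\ge u}\tilde x_e\tilde x_fF_{ef}.
$$

The transform (3.4) maps $\mathbf 1\{u\le t\}$ to $\mathbf 1\{U\le t\}/t$. It therefore maps $Z_u$ to the output of Algorithm 2.

Expanding $F(x)$ about $x^u$ instead gives

$$
F(x)-Z_u=\sum_{e\notin T_u}\tilde x_e\,\partial_eF(x^u)+\sum_{ef:\ e,f\notin P_u}\tilde x_e\tilde x_fF_{ef}.
$$

Given the entries in $P_u$, the set $T_u$ is fixed and these terms are orthogonal. Hence

$$
\mathbf E\|F(x)-Z_u\|^2=\lambda\sum_e\kappa_e\,\mathbf E\big[\|Y_e(u)\|^2\mathbf 1\{t_e<u\}\big]+\sum_{ef:\ \max\{p_e,p_f\}<u}w_{ef}.
$$

Entry $e$ is read with probability $\mathbf Et_e$. So $\int_0^1\mathbf E\|F(x)-Z_u\|^2u^{-2}du+\lambda C_\lambda$ equals

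$$
\lambda\sum_e\kappa_e\,\mathbf E\Big[t_e+\int_{t_e}^1\frac{\|Y_e(u)\|^2}{u^2}\,du\Big]+\sum_{ef}w_{ef}\,\phi(\max\{p_e,p_f\}). \tag{3.6}
$$

We bound the term of entry $e$ in the first sum. If $p_e=1$, it equals $\lambda\kappa_ep_e$. If $p_e<1$, we use $\tau_e\le t_e\le p_e+\tau_e$ and Lemma 3.3. The lemma applies because $Y_e(u)$ is the conditional expectation of $Y_e^*$ given the entries in $P_u$. Since

$$
\lambda\kappa_e\,\mathbf E\|Y_e^*-Y_e(1)\|^2=\sum_{f:\,p_f<1}w_{ef},
$$

the term is at most $\lambda\kappa_ep_e+\lambda\kappa_e\mathbf E\psi(\|Y_e^*\|)+\sum_{f:\,p_f<1}w_{ef}$. Each pair with $p_e,p_f<1$ occurs twice in these bounds. Thus (3.6) is at most

$$
\lambda\sum_e\kappa_ep_e+\Psi_\lambda(F)+\sum_{ef:\ p_e,p_f<1}w_{ef}\Big(\frac1{\max\{p_e,p_f\}}+1\Big).
$$

For a pair in the last sum, $\rho\equiv r_e+r_f<1/2$ and $\max\{p_e,p_f\}\ge2\rho$. If $\rho=0$ then $w_{ef}=0$, because (3.1) is finite. Otherwise $1/(2\rho)+1\le2\phi(\rho)$. Together with $p_e\le4r_e$, this bounds (3.6) by $2\Gamma_{2\lambda}(F)+\Psi_\lambda(F)$.

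In particular (3.6) is finite, so Lemma 3.2 applies to almost every input. It shows that Algorithm 2 is unbiased and that (3.6) equals $V_\lambda+\lambda C_\lambda$. This proves (3.5).

For the last statement put $V^\circ=4V^*(c)$ and $C^\circ=5c$. Then

$$
V_\lambda+\lambda C_\lambda\le V^\circ+\lambda C^\circ\qquad\text{for all }\lambda>0. \tag{3.7}
$$

Reading the whole input with a small probability gives unbiased algorithms with finite variance and arbitrarily small cost. So (3.5) implies $C_\lambda\to0$ as $\lambda\to\infty$.

If $C_\lambda\le C^\circ$ for all $\lambda$, take $\lambda$ small in (3.7). Otherwise, bisection yields $\lambda_1<\lambda_2$, as close as we like, with $C_{\lambda_1}>C^\circ\ge C_{\lambda_2}$. Mix these two algorithms so that the expected cost is $C^\circ$. By (3.7), the mixture has expected variance at most $V^\circ+(\lambda_2-\lambda_1)C^\circ$. ∎

Averaging four independent runs gives expected variance at most $V^*(c)+\delta$ at expected cost at most $20c$, still in two rounds.

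If all $\sigma_e>0$, Algorithm 2 is unbiased for every input. Indeed, $p_e=p_f=0$ then forces $F_{ef}=0$, and $t_e=0$ forces $\partial_eF(x^u)=0$ for small $u$. Hence $Z_u=F(x)$ for small $u$.

### 3.4. Comparison with one-round sampling

Theorem 3.4 yields a counterpart of (1.1) that is valid for all algorithms. For simplicity take unit prices, and define

$$
\Theta_0^2=\min_{r\ge0,\ \sum_er_e=1}\ \sum_{ef}\frac{w_{ef}}{r_e+r_f},
$$

$$
\Theta_A=\sum_{i,j}\sqrt{\mathbf{Var}[A_{ij}]}\;\mathbf E\|B_{(j)}\|_2,\qquad \Theta_B=\sum_{j,l}\sqrt{\mathbf{Var}[B_{jl}]}\;\mathbf E\|A^{(j)}\|_2 .
$$

**Corollary 3.5.** *For $F=AB$ with independent entries of finite variance, unit prices, and $c>0$,*

$$
\frac{\max\{\Theta_0,\Theta_A,\Theta_B\}^2}c-\mathbf E\|AB\|_F^2\;\le\;V^*(c)\;\le\;\frac{(2\sqrt2\,\Theta_0+\Theta_A+\Theta_B)^2}c .
$$

*Proof.* Lemma 3.1 gives $V\ge\Theta_0^2/c-\sum w_{ef}$. Applied conditionally on $B$, and combined with the Cauchy–Schwarz inequality, it gives $V\ge\Theta_A^2/c-\mathbf E\|(A-\mathbf EA)B\|_F^2$. The bound with $\Theta_B$ is symmetric. Each subtracted term is at most $\mathbf E\|AB\|_F^2$.

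For the upper bound, $\phi(t)\le1/t$ and $\psi(y)\le2y$ imply

$$
\Gamma_{2\lambda}\le2\sqrt{2\lambda}\,\Theta_0,\qquad \Psi_\lambda\le2\sqrt\lambda\,(\Theta_A+\Theta_B).
$$

With $\Theta=2\sqrt2\,\Theta_0+\Theta_A+\Theta_B$, (3.5) gives $V_\lambda+\lambda C_\lambda\le2\sqrt\lambda\,\Theta\le\Theta^2/c+\lambda c$. This is (3.7) with $V^\circ=\Theta^2/c$ and $C^\circ=c$, and the same mixing argument applies. ∎

The norms in $\Theta_A$ and $\Theta_B$ enter through their means, not their root mean squares. For sparse factors the means are much smaller, and a second round is needed to profit from this.

**Example 3.6.** Take unit prices and $k=1$, as in the query matching problem of [11]. Let the entries of $A$ be independent random signs. Let the entries of the query $b$ be independent, equal to $\pm1$ with probability $1/(2m)$ each, and zero otherwise.

A one-round algorithm reads $A_{ij}$ with a probability $r_{ij}$ that does not depend on $b$. Lemma 3.1, applied conditionally on $b$, shows that with budget $c$ it has

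$$
V\ge\frac1m\sum_{i,j}\Big(\frac1{r_{ij}}-1\Big)\ge n\Big(\frac{mn}c-1\Big).
$$

Now let $c\le2n$. Read each $b_j$ independently with probability $c/(2n)$, read column $j$ when $b_j$ turns out to be nonzero, and weight the term by $2n/c$. This has expected cost $c$ and expected variance $n(2n/c-1)$. So every one-round algorithm loses a factor of at least $m/2$. This includes any choice of fixed probabilities in [10, 11], and the estimator attaining (1.2) when applied to whole outer products.

### 3.5. Fixed budgets

Both of our targets have the form $\sum_jF_j$, where the terms $F_j=a_jb_j$ or $F_j=A^{(j)}B_{(j)}$ depend on independent blocks of entries. Algorithm 1 treats the blocks independently. Algorithm 2 can be run independently on each block, with its own $U$ and its own random choice of $\lambda$. This does not change its expected variance or cost, because the formulas for both are sums over $j$.

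**Proposition 3.7.** *Suppose the terms $F_j$ depend on independent blocks, each of total price at most $D$. Suppose independent unbiased algorithms for the terms have total expected variance $V$ and total expected cost at most $c$. For $0<\eta\le1$ there is an unbiased algorithm for $\sum_jF_j$ whose cost never exceeds $(1+\eta)c+2D$, and whose expected variance is at most*

$$
V+e^{-\eta^2c/(3D)}\Big(\sum_j\sqrt{\mathbf E\|F_j\|^2}\Big)^2 .
$$

*Proof.* Run the algorithms in order and add their outputs $X_j$. Start no further block once the accumulated cost exceeds $(1+\eta)c$, and let $R$ be the set of blocks not started. Draw one index $J$ with the probabilities $q_j\propto\sqrt{\mathbf E\|F_j\|^2}$ of [11]. If $J\in R$, read block $J$ and add $F_J/q_J$. The cost bound is immediate.

The error is

$$
\sum_j\mathbf 1\{j\notin R\}(X_j-F_j)+\Big(\mathbf 1\{J\in R\}\frac{F_J}{q_J}-\sum_{j\in R}F_j\Big).
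$$

For fixed input, these terms are martingale differences, so the algorithm is unbiased. The event $j\in R$ depends only on earlier blocks and their seeds. Hence the expected variance is at most $V+\sum_j\mathbf P[j\in R]\,\mathbf E\|F_j\|^2/q_j$. The costs of the original algorithms are independent and lie in $[0,D]$, so Chernoff's bound gives $\mathbf P[j\in R]\le e^{-\eta^2c/(3D)}$. ∎

This version processes the blocks sequentially, so it uses more than two rounds. At unit prices, $D=2$ for inner products and $D=m+k$ for matrix products.

## 4. Products of more factors

We now show that the bounds (3.2) are sharp up to a constant for every $d$. This covers products $A_1\cdots A_d$ and tensor contractions. Section 4.1 constructs the algorithm, and section 4.2 shows that it needs all of its rounds.

### 4.1. The algorithm and its expected variance

We first construct a biased algorithm. For $\rho>0$ define

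$$
K_\rho(F)=\min_P\Big\{\rho\sum_{e\in P}\kappa_e+\sum_{S\cap P=\emptyset}w_S\Big\},
$$

where $P$ ranges over all sets of entries.

**Lemma 4.1.** *For every $d$-linear $F$ and $\rho>0$ there is a $d$-round algorithm whose output $Z$ and expected cost $C$ satisfy*

$$
\mathbf E\|Z-F(x)\|^2+\rho C\le2^{d(d+1)}\sum_{J\subsetneq\{1,\dots,d\}}\mathbf EK_\rho(F_J).
$$

*Proof.* We use induction on $d$. For $d=0$ the target is a known constant and both sides vanish.

For $d\ge1$, read a set $P$ that attains $K_\rho(F)$. Let $z$ agree with $x$ on $P$, and let its other entries be independent copies of those of $x$, drawn from the seed. Let $x^{[I]}$ take the factors in $I$ from $z$ and the others from $x$. Each $x^{[I]}$ has the same distribution as $x$. By multilinearity,

$$
F(x)=F(x-z)-\sum_{I\ne\emptyset}(-1)^{|I|}F(x^{[I]}),\qquad \mathbf E\|F(x-z)\|^2=2^d\sum_{S\cap P=\emptyset}w_S .
$$

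For $I\ne\emptyset$, the factors of $x^{[I]}$ in $I$ are now known, and they are independent of the other factors. So $F(x^{[I]})$ is a known $(d-|I|)$-linear map of those other factors. Estimate it by $Z_I$ using the induction hypothesis, treating all of its entries as unread. Run these algorithms in parallel, and return

$$
Z=-\sum_{I\ne\emptyset}(-1)^{|I|}Z_I .
$$

This takes at most $d$ rounds.

The error $F(x)-Z$ is a sum of $2^d$ terms, so its squared norm is at most $2^d$ times the sum of their squared norms. Therefore

$$
\mathbf E\|Z-F(x)\|^2+\rho C\le4^dK_\rho(F)+2^d\,2^{(d-1)d}\sum_{I\ne\emptyset}\ \sum_{I\subseteq J\subsetneq\{1,\dots,d\}}\mathbf EK_\rho(F_J).
$$

Each $J$ occurs at most $2^d$ times, and $4^d2^{(d-1)d}=2^{d(d+1)}$. ∎

**Theorem 4.2.** *Let $F$ be $d$-linear, with independent entries of finite variance, and put $\gamma_d=d\,2^{d^2+2d+2}$. For every $\lambda>0$ there is an unbiased $d$-round algorithm with*

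$$
V_\lambda+\lambda C_\lambda\;\le\;\gamma_d\max_{I\subsetneq\{1,\dots,d\}}\mathbf E\,\Gamma_\lambda(F_I)\;\le\;\gamma_d\,(V+\lambda C)
$$

*for every unbiased algorithm with expected variance $V$ and expected cost $C$.*

*Proof.* The second inequality is (3.2). For $\ell\ge0$, let $Z^{(\ell)}$ and $C^{(\ell)}$ be the output and expected cost from Lemma 4.1 with $\rho=\lambda4^{-\ell}$. Put $Z_u=Z^{(\ell)}$ for $2^{-\ell-1}<u\le2^{-\ell}$. Draw an independent uniform $U$, run the algorithms with $2^{-\ell}\ge U$ in parallel, and return (3.4).

Apply Lemma 3.2 conditionally on the input and the other seeds. If the right side below is finite, the algorithm is unbiased and

$$
V_\lambda+\lambda C_\lambda\le\sum_{\ell\ge0}2^\ell\Big(\mathbf E\|Z^{(\ell)}-F\|^2+\lambda4^{-\ell}C^{(\ell)}\Big)\le2^{d(d+1)}\sum_J\mathbf E\sum_{\ell\ge0}2^\ell K_{\lambda4^{-\ell}}(F_J).
$$

There are fewer than $2^d$ sets $J$. It thus suffices to prove, for every multilinear map $G$ with at most $d$ factors,

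$$
\sum_{\ell\ge0}2^\ell K_{\lambda4^{-\ell}}(G)\le4d\,\Gamma_\lambda(G). \tag{4.1}
$$

Let $r$ attain $\Gamma_\lambda(G)$, and at level $\ell$ use the set $P_\ell=\{e:2d\,r_e\ge2^{-\ell}\}$. The prices contribute at most

$$
\lambda\sum_e\kappa_e\sum_{\ell:\ 2^{-\ell}\le2dr_e}2^{-\ell}\le4d\,\lambda\sum_e\kappa_er_e .
$$

If $S\cap P_\ell=\emptyset$, then $r(S)<2^{-\ell-1}\le1/2$. For a set $S$ that misses some $P_\ell$, the sum of $2^\ell$ over all such levels is therefore at most $1/r(S)\le2\phi(r(S))$. This proves (4.1). ∎

The mixing argument after (3.7) again gives a version for budgets: expected cost at most $\gamma_dc$ and expected variance at most $\gamma_dV^*(c)+\delta$.

### 4.2. Comparison with fewer rounds

**Proposition 4.3.** *Let $d\ge2$, $0<\epsilon<1$, and $F=x_1\cdots x_d$. Let the $x_s$ be independent, equal to $\pm1$ with probability $\epsilon/2$ each, and zero otherwise, and let $x_s$ cost $\epsilon^{1-s}$. Then $V^*(d)=0$. However, every unbiased algorithm with fewer than $d$ rounds has*

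$$
V\ge\epsilon^d\Big(\frac1{\epsilon C}-1\Big).
$$

*Proof.* Reading $x_1,x_2,\dots$ until the first zero computes $F$ exactly, at expected cost $d$.

Now take an unbiased algorithm with fewer than $d$ rounds and $V<\infty$. Let $\Omega$ be the event that all entries are nonzero, and let $q$ be the conditional probability, given $\Omega$, that all entries are read. If some entry is unread, then $F$ has conditional mean zero. Hence

$$
\epsilon^d=\mathbf E[XF]=\mathbf E[XF\,\mathbf 1\{\text{all read}\}]\le\sqrt{\mathbf EX^2\;\epsilon^dq},
$$

so $V\ge\epsilon^d(1/q-1)$.

Ignore empty batches. Let $E_j$ be the event that the first $j-1$ batches are $\{x_1\},\dots,\{x_{j-1}\}$ and that batch $j$ contains some $x_s$ with $s>j$. These events are disjoint, and one of them occurs whenever all entries are read. The event $E_j$ depends only on the seed and $x_1,\dots,x_{j-1}$, so $\mathbf P[E_j]\ge\epsilon^{j-1}\mathbf P[E_j\mid\Omega]$. On $E_j$ the cost is at least $\epsilon^{-j}$. Summing over $j$ gives $C\ge q/\epsilon$. ∎

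With fewer than $d$ rounds, zero variance thus requires expected cost at least $1/\epsilon$. Letting $\epsilon\to0$ rules out any guarantee with constants depending only on $d$.

## 5. Conclusions

We extended the minimization of expected variance in [11] from sampling probabilities to all unbiased algorithms. For inner products with independent pairs, the optimum is the value of a convex program. For matrix products with independent entries, two rounds based on means and variances come within the factors four in variance and five in expected cost.

We have not determined the exact optimum for matrix products, and we do not claim that these constants are best possible. The constant $\gamma_d$ is large, and we do not know whether it can be made polynomial in $d$. Our lower bounds for matrices also rely on independence within columns and rows. Extending them to dependent entries, as found in real document collections, remains open.
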